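# Feasible regions can be found blindly: polynomial-time list extraction of dependent sources bounded on one side

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study blind source extraction from independent samples of an invertible linear mixture whose sources may be dependent and correlated. The desired source must have exponential tails, be bounded on at least one side, and keep a constant conditional variance given the other sources. The other sources need only a fourth-moment bound. We show that a polynomial-time algorithm lists convex sets of extracting vectors, one of which contains the ideal vector and holds the gain of the desired source within δ of one. Convex contrasts that normally require the mixing column can then be used blindly. We obtain a polynomial list containing an approximation of the source if it is uncorrelated with the others. The same holds under any correlation if it vanishes with conditional probability at least 1/2 + η, and this fails for η = 0. In the sparse case, recovery is exact under a moment comparison for the other sources. The degree of the polynomial depends on the fixed parameters and is not explicit.

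***Index Terms***— Blind source extraction, dependent sources, sparse components, ℓ₀-norm.

## 1. INTRODUCTION

Blind source extraction (BSE) seeks one source from mixtures with unknown coefficients. Its classical theory rests on independence [2]. Duarte et al. [1] showed that the ℓ₀-norm is a contrast under any dependence, provided that the sparsity levels grow exponentially with the source index. For two approximately sparse sources, their contrast is valid in a *feasible region* that constrains the gains of the sources. They observed that locating this region among the extracting vectors requires the mixing matrix.

This obstacle is a general one. If the mixing column of the desired source is known, its gain can be fixed to one, and extraction becomes a convex problem. The minimum-power beamformer [3] works in this way. So does robust regression, where Diakonikolas, Park and Tzamos [4] tolerate any corruption rate below 1/2 that holds conditionally on essentially arbitrary regressors.

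Known blind methods need more structure. Recovery of a sparse component of constant density assumes that the other sources are Gaussian or admit sum-of-squares certificates [5, 6], or that all coefficients are independent [7]. For data in general position, the method of Hardt and Moitra [8] requires a density of about 1/n, where n is the number of sources. Bounded component analysis needs geometric conditions on the joint support [9]. Recent identifiability results assume vanishing higher-order cross-moments together with genericity [10, 11].

In this work, we show that a feasible region can be computed blindly, as one entry of a polynomial list. We assume only a tail condition on the desired source and that the other sources do not determine it. To our knowledge, no earlier polynomial-time guarantee allows such general dependence. As applications, we list-extract uncorrelated sources, and we obtain a blind counterpart of [4] with the same threshold 1/2.

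The proof borrows multicalibration [12], the study of posterior covariances under Gaussian noise [13], Aaronson's learning of quadratic forms from logarithmically many samples [14], and the enlargement of a subspace through conditional Hermite moments [15]. The observation that joins them is that the posterior variance of a variable bounded on one side must either be small or react to the noise.

Section 2 gives the model, Section 3 the theorems and proofs, and Section 4 examples. Section 5 concludes.

## 2. PRELIMINARY OBSERVATIONS

We observe independent copies of $x=A(s_1,\dots,s_n)^T$, where $A$ is invertible. The desired source is $s=s_1$, scaled so that $Es^2=1$. Let $a$ be the first column of $A$ and let $z=x-as$. Conditioning on $z$ is the same as conditioning on the other sources. An extracting vector $v$ produces
$$y=v\cdot x=gs+r,\qquad g=v\cdot a,\quad r=v\cdot z.$$
We call $g$ the gain and $r$ the interference. The ideal vector $w$ satisfies $w\cdot x=s$. Our hypotheses are:

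- **(H1)** $Ee^{|s|/B}\le2$, and either $s\le B$ almost surely or $s\ge-B$ almost surely.
- **(H2)** $E\,\mathrm{Var}(s\mid z)\ge\lambda>0$.

Bounded sources and nonnegative sources with exponential tails satisfy (H1).

Throughout, $\Gamma=Exx^T$ is invertible and $E(x^T\Gamma^{-1}x)^2\le R$ for a known $R$. Whitening with $O(R)$ samples and rescaling lets us assume
$$I\preceq Exx^T\preceq2I.\tag{1}$$
Then $|w|\le1$. Also $2|a|^2\ge E(a\cdot x)^2\ge\lambda|a|^4$, so $|a|^2\le2/\lambda$.

**Conventions.** A *constant* depends only on the fixed parameters $B,\lambda,\delta$ (later also $\eta,\kappa$). *Polynomial* refers to time and sample size as functions of $n$ and $R$. *With high probability* means with probability at least 0.99; any other constant is equally attainable.

Linear algebra and linear programming are exact primitives. Other convex programs are solved to inverse polynomial accuracy, and expectations are estimated from fresh samples. We write $\doteq$ when the difference can be made smaller than any prescribed inverse polynomial. A subspace and its orthogonal projector share one symbol.

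For $C\succeq0$, the Kalman gain $K=C(C+I)^{-1}$ satisfies $0\preceq K\preceq I$, $K\preceq C$, and
$$(I-K)C=K,\qquad(I-K)C(I-K)=K-K^2\preceq I/4.\tag{2}$$

## 3. BUILDING A FEASIBLE REGION BLINDLY

**Theorem 1 (Blind feasible regions)** *Fix $B,\lambda,\delta>0$. A polynomial algorithm outputs a list of convex subsets of $\{|v|\le2\}$, each given by two norm constraints. If $s$ satisfies (H1) and (H2), then with high probability one of the sets contains a ball of constant radius around $w$, and all its elements have $|g-1|\le\delta$.*

We add Gaussian noise to the mixtures and learn to remove it. If $\Sigma$ is the second-moment matrix of the residual, (H2) forces $\Sigma\succeq c\,aa^T$. It therefore suffices to locate $\Sigma w$, and we show that (H1) makes this possible.

### 3.1. Three lemmas

True posterior moments are not efficiently computable. The first lemma supplies substitutes, by the boosting argument of [12].

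**Lemma 1 (Calibration)** *Let $(o,u)$ be a pair of random vectors that can be sampled. Suppose that $|u|\le Q$, and that $Q$ and each fixed moment of $|o|$ are polynomially bounded. Let $\Phi(o,m,C)$ be an efficiently computable feature vector, of norm at most $\mathrm{poly}\cdot(1+|o|)$ whenever $C\succeq0$ and $|m|^2+\mathrm{tr}\,C\le Q^2$. For fixed $d$, a polynomial algorithm finds, with high probability, efficiently computable maps $m(o)$ and $C(o)\succeq0$ such that*
$$E[\phi u]\doteq E[\phi m],\qquad E[\phi uu^T]\doteq E[\phi(mm^T+C)]$$
*for all monomials $\phi$ of degree at most $d$ in the entries of $\Phi(o,m(o),C(o))$.*

**Proof** The convex set $\mathcal K=\{(m,M):M\succeq mm^T,\ \mathrm{tr}\,M\le Q^2\}$ contains $t=(u,uu^T)$. We maintain a predictor $\Theta(o)\in\mathcal K$, initially zero, and put $C=M-mm^T$. Let $\tau$ be the desired accuracy and $H$ a polynomial bound on all $E\phi^2$.

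Estimate each vector $E[\phi(t-\Theta)]$ within $\tau/4$. Stop if all estimates have norm at most $3\tau/4$. Otherwise we have a monomial $\phi$ and a unit vector $b$ with $E[\phi\langle b,t-\Theta\rangle]\ge\tau/2$. Replace $\Theta$ by the projection of $\Theta+\frac{\tau}{2H}\phi b$ onto $\mathcal K$.

This lowers $E|t-\Theta|^2$ by at least $\tau^2/(4H)$, so there are polynomially many updates. The predictor is evaluated by replaying them. □

Thus, in an expression of degree at most two in $u$ whose coefficients are such polynomials in the features, we may treat $u$ as having conditional mean $m$ and covariance $C$.

Let $He_k$ denote the Hermite polynomials of the standard Gaussian law.

**Lemma 2 (Reaction to noise)** *For all $B,\alpha>0$ there is an integer $D$ with the following property. Let $s$ satisfy (H1), let $V\in[0,1]$ have $EV\ge\alpha$, and let $Y=s+\sigma\gamma$, with $\gamma$ standard Gaussian and $\sigma\in[0,1]$. Suppose that*
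$$E\big[p(V,Y)^2\,(V-(s-c)^2)\big]\le1/D\tag{3}$$
*for all $|c|\le D$ and all polynomials $p$ of degree at most $D$ with coefficients in $[-1,1]$. Then $|E[He_k(\gamma)V^is^j]|>1/D$ for some $1\le k\le D$ and $0\le i,j\le D$.*

**Proof** Suppose there is a counterexample for every $D$. Along a subsequence, $\sigma$ converges and $(s,V,\gamma)$ converges in law. The uniform exponential moments make all mixed moments converge, and the limit satisfies (H1). Say $s\le B$; in the other case, take $\theta\le0$ below.

In the limit, $E[He_k(\gamma)V^is^j]=0$ for all $k\ge1$ and all $i,j$. A law with an exponential moment is determined by its moments, so $\gamma$ is independent of $(s,V)$. Moreover, (3) holds with right side zero for every polynomial $p$ and every $c$.

The image of the measure $(1+s^2)\,dP$ under $(V,Y)$ has an exponential moment, so polynomials are dense in its $L^2$ space. Let $\Omega=\{V\ge\alpha/2\}$, an event of positive probability. For $\theta\ge0$, the function $p=1_\Omega e^{\theta Y/2}$ belongs to this space because $s\le B$. The inequality therefore holds for this $p$. Cancelling the independent factor $Ee^{\theta\sigma\gamma}$ gives
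$$E[1_\Omega e^{\theta s}(s-c)^2]\ge\tfrac\alpha2\,E[1_\Omega e^{\theta s}]\qquad\text{for all }c.$$
Let $\mu(\theta)$ be the mean of $s$ under the weight $1_\Omega e^{\theta s}$. Its derivative is the corresponding variance, which is at least $\alpha/2$. Hence $\mu(\theta)\to\infty$, contradicting $s\le B$. □

The next lemma is a form of Aaronson's theorem [14].

**Lemma 3 (Listing quadratic forms)** *Let $K(o)$ be an $n\times n$ random matrix that can be sampled, with $0\preceq K\preceq I$, and fix $\tau>0$. A polynomial algorithm lists functions $q(o)=\mathrm{tr}(\rho K(o))$, with $\rho\succeq0$ and $\mathrm{tr}\,\rho\le1$. For each $|e|\le1$, with high probability, one of them satisfies $E|q-e^TKe|\le\tau$.*

**Proof** Draw $L=O(\log2n)$ samples $K_l$. A grid of mesh $\tau/8$ in $[0,1]^L$ has polynomially many points $t$. For each, minimize $\max_l|\mathrm{tr}(\rho K_l)-t_l|$ within $\tau/8$. For the point nearest to $(e^TK_le)_l$, the resulting $q$ is within $3\tau/8$ of $e^TKe$ on the sample.

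By symmetrization and contraction [16], the expected supremum over $\rho$ of the true minus the empirical mean of $|q-e^TKe|$ is at most $\frac2LE\|\sum_l\pm K_l\|$, with independent random signs. The matrix Khintchine inequality [17] bounds this by $2\sqrt{2\log(2n)/L}$. Markov's inequality completes the proof. □

### 3.2. Locating the region

**Proposition 1** *Fix $B$ and $0<\varepsilon\le1/2$. Let $|x|$ be polynomially bounded and $Exx^T\preceq2I$. A polynomial algorithm lists pairs $(\hat\Sigma,\hat a)$ with the following property. If $|w|\le1$ and $s=w\cdot x$ satisfies (H1), then with high probability some pair satisfies*
$$|\hat\Sigma w-\hat a|\le6\varepsilon,\qquad\|\hat\Sigma-\Sigma\|\le\varepsilon.$$
*Here $\Sigma=E\xi\xi^T\preceq2I$, where $\xi=x-\psi(x+\zeta_1,x+\zeta_2,x+\zeta_3)$ for some function $\psi$ and independent standard Gaussian vectors $\zeta_i$.*

**Proof** The algorithm explores a tree of constant depth. Its nodes are subspaces $P$ of constant dimension, and its root is $\{0\}$. Three steps are performed at each node. The vector $w$ enters only the analysis.

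*Step 1: prediction with the help of $Px$.* We have $E|Px|^2\le2\dim P$, and (H1) bounds $Es^4$. So there is a constant radius $M$ for which the event $G=\{|Px|\le M\}$ satisfies $E[s^21_{G^c}]\le\varepsilon^2/9$.

Partition this ball of $P$ into a constant number $J$ of cells of diameter at most $\varepsilon/3$, with representatives $Z_1,\dots,Z_J$. On $G$, let $Z$ represent the cell of $Px$ and let $U=P^\perp x$. Outside $G$, let $Z=U=0$. Put
$$s'=w\cdot(Z+U),\qquad e=P^\perp w.$$
Then $|s'-s1_G|\le\varepsilon/3$, so $s'$ satisfies (H1) with constant $2B+4$. Let $D$ be given by Lemma 2 for this constant and $\alpha=\varepsilon^2/10$. Note that $D$ does not depend on $P$.

Let $\zeta,\zeta'$ be independent standard Gaussian vectors in $P^\perp$. Apply Lemma 1 within $P^\perp$, with $u=U$, $o=(Z,U+\zeta)$, features $(o,m,K)$ and degree $2D+4$. Here $K=C(C+I)^{-1}$. Define
$$V=e^TKe,\qquad f(Z,U+\zeta,U+\zeta')=Z+m+K(U+\zeta'-m).$$
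Since $Z+U-f=(I-K)(U-m)-K\zeta'$, calibration and (2) give
$$E(s'-w\cdot f)^2\doteq EV.\tag{4}$$

*Step 2: if $EV\ge\alpha$, some child is closer to $w$.* Put $\sigma=|e|$, $\hat e=e/\sigma$ and $\gamma=\hat e\cdot\zeta$. Both $V$ and $Y=s'+\sigma\gamma=w\cdot(Z+U+\zeta)$ are linear in the features. For $p=p(V,Y)$, calibration gives
$$E[p^2(s'-c)^2]\doteq E\big[p^2\big((w\cdot Z+e\cdot m-c)^2+e^TCe\big)\big]\ge E[p^2V].$$
So (3) holds, and Lemma 2 provides $i,j,k$ with $|E[He_k(\gamma)V^is'^j]|>1/D$.

Apply Lemma 3 with a small constant $\tau$. Since $q,V\in[0,1]$, we have $E(q^i-V^i)^2\le i^2\tau$ for some listed $q$. By the Cauchy–Schwarz inequality, this $q$ satisfies
$$|E[He_k(\gamma)\,q^i\,s'^j]|\ge1/(2D).\tag{5}$$

Let $\mathbf H_k(\zeta)$ be the symmetric Hermite tensor, defined by $\langle\mathbf H_k(\zeta),v^{\otimes k}\rangle=He_k(v\cdot\zeta)$ for unit $v\in P^\perp$. For every listed $q$ and all $i\le D$ and $1\le k\le D$, define
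$$T=E[q^i\mathbf H_k(\zeta)\mid Z,U],\qquad S=E[TT^T],$$
where $T$ is unfolded along its first index. The matrix $S$ can be estimated by drawing two noise vectors per sample. Bessel's inequality gives $\mathrm{tr}\,S\le k!$.

The variable $s'$ is a function of $(Z,U)$. So, for the correct $(q,i,k)$, inequality (5) gives
$$\hat e^TS\hat e\ge E\langle T,\hat e^{\otimes k}\rangle^2\ge\frac1{4D^2Es'^{2j}}\ge c_1,$$
where $c_1>0$ depends only on $B$ and $D$.

Take an estimate $\hat S\succeq0$ accurate enough that $\mathrm{tr}\,\hat S\le D!+1$ and $\hat e^T\hat S\hat e\ge c_1/2$. Let $W\subseteq P^\perp$ be spanned by its eigenvectors with eigenvalue at least $c_1/4$. Then
$$\dim W\le4(D!+1)/c_1,\qquad|W\hat e|^2\ge c_1/(4(D!+1)).$$
The subspaces $P+W$, over all choices of $(q,i,k)$, are the children of $P$.

Because $\sigma^2\ge EV\ge\alpha$, the correct child increases $|Pw|^2$ by a constant $c_2>0$ that does not depend on $P$. Hence some node of depth at most $1/c_2$ has $EV<\alpha$. The tree truncated at this depth has polynomial size.

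*Step 3: if $EV<\alpha$, the node outputs a correct pair.* Let $t_i=x+\zeta_i$. Let $b_j$ be the indicator that $Px$ lies in cell $j$, and put
$$f_j=f(Z_j,P^\perp t_1,P^\perp t_2),\qquad F_j=w\cdot f_j,\qquad F=\sum_jb_jF_j.$$
On $G$, the variable $F$ is the prediction $w\cdot f$ of Step 1. Outside $G$ it is zero. The choice of $M$, the cell diameter and (4) therefore give $\|s-F\|_2\le\varepsilon$. In particular, $\|F\|_2\le2$.

We now predict without the help of $Z$. Apply Lemma 1 with $o=(t_1,t_2)$ and $u=(x,b_1,\dots,b_J)$. From here on, $m$ and $C$ denote the predicted mean and covariance of $x$, and $K=C(C+I)^{-1}$. Let $c_j$ be the predicted covariance of $x$ with $b_j$, and $p_j$ the predicted variance of $b_j$. The features are $m,K,f_1,\dots,f_J$, and the degree is four. Define
$$\xi=x-m-K(t_3-m)=(I-K)(x-m)-K\zeta_3,\qquad d_j=(I-K)c_j.$$
Calibration and (2) give
$$\Sigma\doteq EK\preceq I,\qquad E[\xi s]\doteq(EK)w\doteq\Sigma w,\qquad E[\xi F]\doteq\sum_jE[F_jd_j].\tag{6}$$
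Since $b_jb_l=0$ for $j\ne l$, we also have $EF^2=\sum_jE[b_j^2F_j^2]$. Calibration then shows that $\sum_jE[p_jF_j^2]\le EF^2$, up to a negligible error.

The predicted joint covariance is positive semidefinite, so $c_jc_j^T\preceq p_jC$. By (2), $|d_j|^2\le p_j/4$. The matrix
$$S'=\sum_jE[d_jd_j^T/p_j],\qquad\text{with }0/0=0,$$
thus has trace at most $J/4$, and so do its empirical versions. Take an empirical version within $\varepsilon^2$ of $S'$. Let $W'$ be spanned by its eigenvectors with eigenvalue above $\varepsilon^2$. Then $\dim W'\le J/(4\varepsilon^2)$, and $v^TS'v\le2\varepsilon^2$ for unit $v\perp W'$.

For such $v$, (6) and the Cauchy–Schwarz inequality give, up to negligible errors,
$$|v^T\Sigma w|\le\|v\cdot\xi\|_2\,\|s-F\|_2+(v^TS'v)^{1/2}\|F\|_2\le(1+2\sqrt2)\,\varepsilon.$$
So $\Sigma w$ lies within $4\varepsilon$ of $W'$. The node outputs an estimate $\hat\Sigma$ within $\varepsilon$ of $\Sigma$, paired with each point $\hat a$ of an $\varepsilon$-net of the ball of radius 2 in $W'$. One of these pairs is correct.

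Only constantly many randomized subroutines lie on the successful path, so all of them succeed with high probability. □

**Proof of Theorem 1** We first show that $s$ cannot be predicted from $z$ and three noisy copies $t_i=x+\zeta_i$. Let $\tilde s$ be a conditionally independent copy of $s$ given $z$. Then $E(s-\tilde s)^2\ge2\lambda$. The Paley–Zygmund inequality and (H1) give $P(|s-\tilde s|\ge\sqrt\lambda)\ge4c_3$ for a constant $c_3>0$.

Let $P_0$ be the law under which the $t_i-z$ are independent standard Gaussian vectors, independent of $(s,z)$. For any predictor $h=h(z,t_1,t_2,t_3)$, the triangle inequality gives
$$P_0(|s-h|\ge\sqrt\lambda/2)\ge2c_3.$$
The true law has density $\exp(sN-\frac32s^2|a|^2)$ with respect to $P_0$, where $N=a\cdot\sum_i(t_i-z)$. As $|a|^2\le2/\lambda$, this density exceeds a positive constant outside an event of $P_0$-probability $c_3$. Hence, for a constant $c_4>0$,
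$$P(|s-h|\ge\sqrt\lambda/2)\ge c_4\qquad\text{for every }h.\tag{7}$$

Replace $x$ by zero whenever $|x|^2>4n/c_4$. This happens with probability at most $c_4/2$ and preserves (H1). Apply Proposition 1 to the truncated vector, and output the sets
$$\mathcal C=\{v:\ |v|\le2,\ |\hat\Sigma v-\hat a|\le7\varepsilon\}.$$
For the correct pair, $\mathcal C$ contains the ball of radius $\varepsilon/3$ around $w$.

Take $v\in\mathcal C$ and put $\Delta=v-w$. Then $|\Delta|\le3$ and $|\hat\Sigma\Delta|\le13\varepsilon$, so $\Delta^T\Sigma\Delta\le48\varepsilon$. Suppose $g\ne1$. When no truncation occurs, $\Delta\cdot\xi=(g-1)(s-h)$ for a predictor $h$ of the kind above. By (7),
$$48\varepsilon\ge E(\Delta\cdot\xi)^2\ge(g-1)^2\,\lambda c_4/8.$$
A sufficiently small constant $\varepsilon$ gives $|g-1|\le\delta$. □

### 3.3. Extension to convex contrasts and to the ℓ₀-norm

With $a$ known, one would minimize $E\varphi(s+r)$ over the interference $r$. The next theorem matches, blindly, the value attained by the ideal extractor.

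**Theorem 2 (Convex contrasts)** *Assume (H1) and (H2), and fix $\delta>0$. Let $\varphi$ be an efficiently computable convex 1-Lipschitz function, or let $\varphi(t)=t^2$. With high probability, a polynomial algorithm lists a vector whose output satisfies*
$$|g-1|\le\delta,\qquad E\varphi(s+r)\le E\varphi(s)+\delta.$$
*In particular, if $s$ is uncorrelated with the other sources ($Ess_j=0$ for $j\ge2$), some listed output has $E(y-s)^2\le\delta+\delta^2$.*

**Proof** Run Theorem 1 with accuracy $\delta'$, and minimize the empirical mean of $\varphi(v\cdot x)$ over each set. We may assume $\varphi(0)=0$. Polynomially many samples make this mean uniformly $\delta'$-accurate on $|v|\le2$. This follows from contraction [16] in the Lipschitz case and from covariance estimation in the quadratic case.

The correct set contains $w$, so its minimizer has $E\varphi(y)\le E\varphi(s)+O(\delta')$. Replacing $g$ by 1 changes the left side by $O(\delta')$. Take $\delta'$ to be a small multiple of $\delta$. In the uncorrelated case, $\varphi(t)=t^2$ gives $Er^2\le\delta$. □

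We now allow any correlation. The parameter $\nu$ below bounds the small elements of an approximately sparse signal, as in the robust model of [1].

**Theorem 3 (Sparse sources)** *Fix $B,\eta,\delta,\kappa>0$. Assume (H1) and, for some $0\le\nu\le1/2$,*
$$P(|s|\le\nu\mid z)\ge\tfrac12+\eta\quad\text{almost surely.}\tag{8}$$
*A polynomial algorithm achieves the following with high probability.*

*(a) It lists a vector whose output satisfies $E|y-s|\le\delta+\nu/\eta$.*

*(b) Suppose that $\nu=0$ and that $E|r|\ge\kappa\|r\|_2$ for all combinations $r$ of the other sources. Then it lists an exact nonzero multiple of $w$.*

*(c) Suppose also that $P(r\ne0)\ge P(s\ne0)+\eta$ for all nonzero $r$. Then this multiple is the list entry whose output has the smallest ℓ₀-norm on a fresh sample.*

*(d) If every source satisfies the hypotheses of (b), then all $n$ sources are recovered exactly, up to order and scale.*

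**Proof** (a) Comparing two conditionally independent copies of $s$ gives
$$E\,\mathrm{Var}(s\mid z)\ge\tfrac12E(|s|-\nu)_+^2\ge\tfrac18,$$
so (H2) holds and $|a|\le4$. Given $z$, the difference $|s+r|-|s|$ is at least $|r|-2\nu$ when $|s|\le\nu$, and at least $-|r|$ otherwise. As in [4], we get
$$E|s+r|-E|s|\ge2\eta E|r|-2\nu.$$
Apply Theorem 2 with $\varphi(t)=|t|$ and a sufficiently small accuracy.

(b) Let $\chi(t)$ be $t/\tau$ clipped to $[-1,1]$, for a small constant $\tau$. For each output $y$ from (a), put $h=\chi(y)$. Writing $\hat E$ for the mean over fresh samples, solve the linear program
$$\min_v\hat E|v\cdot x|\quad\text{subject to}\quad\hat E[h\,v\cdot x]=1.$$
Consider the entry with $E|y-s|\le\delta$. Since $\|h-\chi(s)\|_2\le\sqrt{2\delta/\tau}$, we have
$$E[hs]\ge E|s|-\tau-\sqrt{2\delta/\tau}\ge c_5>0$$
when $\tau$ and $\delta/\tau$ are small. Here we used $E|s|\ge(Es^4)^{-1/2}$. A positive multiple of $w$ is therefore feasible.

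For $\Delta$ with $\hat E[h\,\Delta\cdot x]=0$, convexity gives
$$\hat E|s+\Delta\cdot x|-\hat E|s|\ge\hat E\big[\omega\,|\Delta\cdot x|\big],\qquad\omega=1_{s=0}-|\mathrm{sign}(s)-h|.$$
It suffices to show that the right side is positive when $|\Delta|=1$. By contraction, both $\hat E[h\,\Delta\cdot x]$ and $\hat E[\omega|\Delta\cdot x|]$ are uniformly close to their expectations.

Write $\Delta\cdot x=\beta s+r$, where $|\beta|\le4$. The constraint gives $c_5|\beta|\le E|r|$, up to a negligible error. By (1), $1\le|\beta|+E|r|/\kappa$. Thus $E|r|\ge c_6$, where $c_6>0$ depends only on $B$ and $\kappa$. Finally,
$$|\mathrm{sign}(s)-h|\le1_{0<|s|<\tau}+|\chi(s)-h|,$$
and (8) yields
$$E[\omega|\Delta\cdot x|]\ge2\eta c_6-4\tau-2\sqrt{\delta/\tau}.$$
Choosing $\tau$ and then $\delta$ small makes this a positive constant. The multiple of $w$ is then the unique minimizer.

(c) Let $y=gs+r$, where $g\ne0$ and $r$ is not identically zero. Conditioning on $z$ gives
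$$P(y\ne0)\ge P(s\ne0)+2\eta P(r\ne0)\ge P(s\ne0)+2\eta\kappa^2.\tag{9}$$
Outputs with $g=0$ have a margin $\eta$ by assumption. A fresh sample resolves these margins over the whole list, from which the zero vector is discarded.

(d) Merge the lists of $O(\log n)$ runs, so that all sources appear. Sort the entries by ℓ₀-norm, and keep each entry that is linearly independent of those already kept. By (9), a mixture comes after all the sources that it involves, so it is never kept. □

## 4. EXAMPLES

**A correlated sparse source.** Let $s_2,\dots,s_n$ be nondegenerate centered jointly Gaussian variables. Let $s$ be proportional to $b\,f(z)$, where $f$ is any function with $1\le|f|\le2$. The gate $b\in\{0,1\}$ may depend on $z$ in any way, provided that $0.1\le P(b=1\mid z)\le0.45$. Theorem 3(c) extracts $s$ exactly.

For instance, take $f=\mathrm{sign}(s_2)$ and an independent gate of rate 0.45. The correlation between $s$ and $s_2$ is about 0.54. The kurtosis of $s$ is about 2.2, below the value 3 of $s_2$, so maximizing kurtosis fails. The sparsity conditions of [1] fail for every $n\ge3$.

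**Neither (H1) nor (H2) can be dropped.** Suppose that $Exx^T=I$. Every unit vector $w$ then defines a source with $a=w$. If one set in Theorem 1 serves both $w$ and $w'$, then $w\cdot w'\ge1-\delta$.

For Gaussian $x$, every unit $w$ satisfies (H2) and has exponential tails. For $x$ uniform on the points $\pm\sqrt n\,e_i$, every $w\in\{\pm1/\sqrt n\}^n$ satisfies (H1). In both cases, exponentially many sets are needed when $\delta\le1/2$.

**The threshold 1/2 in Theorem 3(a) is sharp.** Let $x=(t,e_I)$, where $t$ is uniform on $\{0,1\}$ and $e_I$ is an independent uniformly chosen basis vector of $\mathbb R^{n-1}$. For each $\theta\in\{0,1\}^{n-1}$, the variable $s_\theta=\sqrt2\,(t-\theta_I)$ is a bounded source of unit power, with $e_I$ as the other sources. It vanishes with conditional probability exactly 1/2.

All these models give the same law of $x$. Yet $E|s_\theta-s_{\theta'}|$ is $\sqrt2$ times the relative Hamming distance between $\theta$ and $\theta'$. One output can thus be within 0.1 of only an exponentially small fraction of the sources. For $\eta=0$, no polynomial list suffices, whatever the running time.

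## 5. CONCLUSIONS

Under (H1) and (H2), the unit-gain constraint that makes extraction convex can be found blindly, up to a polynomial list and any fixed accuracy. For sparse sources, a conditional activity rate below 1/2 replaces the exponential sparsity gaps of [1].

The result has limits. It uses independent samples, whereas [1] treats fixed signals. The degree of the polynomial comes from a compactness argument, so we make no claim of practical efficiency. Condition (H1) with fixed $B$ keeps the density of the source bounded below. It also excludes amplitudes that are unbounded on both sides, such as Bernoulli–Gaussian ones. Covering these cases and obtaining a small exponent remain open.
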